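# The Approximation Threshold of Cascading Portfolio Scheduling with Bounded Cost Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascading schedule runs the algorithms of a portfolio in a fixed order until one of them succeeds. If the cost of every run is a product of a term for the algorithm and a term for the test instance, a cheapest schedule can be approximated within a factor of 4, and no better unless P = NP. We study costs that deviate from such a product by a factor of at most $\Delta$, which we call the *spread*. For these costs the known results give a factor of $4\Delta$.

We characterize the approximation threshold for every fixed rational $\Delta\ge1$. It is the value $\rho(\Delta)$ of a continuous search problem: for every $\varepsilon>0$, the factor $\rho(\Delta)+\varepsilon$ is achievable in deterministic polynomial time, and the factor $\rho(\Delta)-\varepsilon$ is NP-hard. We show that $\rho(1)=4$, that $4<\rho(\Delta)\le4+3\ln\Delta$ for $\Delta>1$, and that $\rho(\Delta)=2\ln\Delta-\ln\ln\Delta+\mathcal O(1)$ as $\Delta\to\infty$. The degree of the polynomial depends on $\Delta$, and this is necessary: unless FPT = W[1], no fixed-parameter algorithm with parameter $\Delta$ achieves a computable factor $o(\Delta^{1/4})$.

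## 1 Introduction

Different algorithms for the same task tend to succeed on different inputs, and algorithm selection [15] seeks to take advantage of this. One of its simplest forms is the cascade. An order of the algorithms is chosen using a training set, and each later input is passed along this order until it has been solved. Cascades need no instance features and never interrupt a run. They have been used, for example, to lower the cost of image classification [18].

Eiben, Ganian, Kanj and Szeider [5] formalized the choice of the order as CASCADING PORTFOLIO SCHEDULING (CPS). The input specifies, for each algorithm and each test, whether the run succeeds and what it costs. They gave exact fixed-parameter algorithms for arbitrary costs when the success relation is very sparse or very dense. Since their hardness results hold for unit costs, they concluded that the difficulty lies mostly in the success relation.

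For an unrestricted success relation one has to approximate. With unit costs, CPS is MIN SUM SET COVER, whose approximation threshold is 4 by a theorem of Feige, Lovász and Tetali [7]. The factor 4 extends to costs of the product form $a_\alpha b_t$, where $\alpha$ is the algorithm and $t$ is the test [13]. Further work treats shared computation [18], interruptible runs [19], precedence constraints [9] and parallel machines [20]. Costs that depend on the outcome of an action have been studied for adaptive covering [16].

What distinguishes CPS is that an uninterruptible run may be cheap on one test and expensive on another, in a way that differs between algorithms. We measure this by the *spread*. An instance has spread at most $\Delta$ if there are positive numbers $a_\alpha,b_t$ with
$$a_\alpha b_t\le\mathrm{cost}(\alpha,t)\le\Delta\,a_\alpha b_t\qquad\text{for all }\alpha,t.$$
The numbers $a_\alpha$ and $b_t$ may vary arbitrarily. Our algorithm applies in the following settings, among others.

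**Scenario 1** The cost of a prediction model is its size times the size of the input, up to a factor between 1 and $\Delta$ that depends on both.

**Scenario 2** The tests differ arbitrarily in difficulty, but on each test the running times of any two solvers are within a factor of $\Delta$.

**Scenario 3** There is a global time limit $C$. A failing run takes time at least $C/\Delta$, whereas a successful run may be arbitrarily fast (Corollary 4).

Replacing each cost by $a_\alpha b_t$ gives a $4\Delta$-approximation. We are not aware of a better earlier guarantee in terms of $\Delta$.

**Contribution.** We show that the true dependence on $\Delta$ is logarithmic, and we identify the best possible factor for each $\Delta$. In Section 2 we define a number $\rho(\Delta)$ by a continuous search problem that makes no reference to computation. Our main result is the following.

(1) For every fixed rational $\Delta\ge1$ and every fixed $\varepsilon>0$, CPS with spread at most $\Delta$ has a deterministic polynomial-time $(\rho(\Delta)+\varepsilon)$-approximation. It is NP-hard to approximate within $\rho(\Delta)-\varepsilon$ (Theorems 3 and 8).

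We have no closed form for $\rho$, but we determine it up to an additive constant.

(2) We have $\rho(1)=4$ and $4<\rho(\Delta)\le4+3\ln\Delta$ for $\Delta>1$. As $\Delta\to\infty$, we have $\rho(\Delta)=2\ln\Delta-\ln\ln\Delta+\mathcal O(1)$ (Theorem 1).

Thus the cost mapping does matter for approximation: allowing any spread above 1 raises the threshold.

The exponent in our running time is a large polynomial in $\Delta/\varepsilon$, so the algorithm is of theoretical interest. Our last result shows that some dependence of the exponent on $\Delta$ is unavoidable, even for much weaker guarantees.

(3) Unless FPT = W[1], no algorithm that is fixed-parameter in $\Delta$ achieves a computable factor $o(\Delta^{1/4})$, even if every cost is 1 or $\Delta$ (Theorem 9).

Under this assumption, the factors achievable in XP time and in FPT time are therefore exponentially far apart. Table 1 summarizes the results.

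| Running time | Achievable factor | Excluded factor | Reference |
|---|---|---|---|
| Polynomial, $\Delta=1$ | $4$ | $4-\varepsilon$, unless P = NP | [7, 13] |
| Polynomial for fixed $\Delta,\varepsilon$ | $\rho(\Delta)+\varepsilon$ | $\rho(\Delta)-\varepsilon$, unless P = NP | Theorems 3 and 8 |
| FPT in $\Delta$ | $4\Delta$ | computable $o(\Delta^{1/4})$, unless FPT = W[1] | [13], Theorem 9 |

Table 1: Approximability of CPS with spread at most $\Delta$.

Several of our tools come from earlier work. We linearize a bilinear objective by enumerating small samples, as in [1, 2, 12], and we separate time scales by shifted windows, following Sitters [17]. Our bounds on $\rho$ extend the kernel of Bansal, Batra, Farhadi and Tetali [3] and the weighted copies of [7]. Matching an algorithm and a reduction through a common extremal problem is in the spirit of Raghavendra [14]. The parameterized reduction compresses vertices by a code, as in [10, 11], and lifts a clique through an injective hash, as in [8].

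## 2 Preliminaries

**Problem Definition.** An instance $\mathcal I=(\mathcal A,T,\mathrm{cost},S)$ of CPS consists of $m$ algorithms $\mathcal A$, $n$ tests $T$, a mapping $\mathrm{cost}:\mathcal A\times T\to\mathbb N$ and a relation $S\subseteq\mathcal A\times T$. Algorithm $\alpha$ *solves* $t$ if $(\alpha,t)\in S$. Each test is solved by some algorithm.

A *list* is a finite sequence of algorithms. A test pays for every entry of the list up to and including the first that solves it, and for all entries if none does. A *valid schedule* is a list without repetitions that solves every test. The goal is to find a valid schedule of minimum total payment, and we denote this minimum by OPT. Deleting repeated entries from a list preserves the set of solved tests and increases no payment.

**Parameterized Complexity.** With respect to a parameter $k$, an algorithm runs in FPT time if it takes $f(k)|\mathcal I|^{\mathcal O(1)}$ steps, and in XP time if it takes $|\mathcal I|^{f(k)}$ steps, for a computable $f$. MULTICOLORED CLIQUE asks whether a graph with vertex classes $V_1,\dots,V_k$ has a clique with one vertex in each class. It is W[1]-complete with parameter $k$ [4].

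**Problem Parameters.** Algorithms receive a rational bound $\Delta\ge1$ on the spread as part of the input. Numbers $a_\alpha,b_t$ witnessing this bound can be found in polynomial time, since
$$1\le a_\alpha\le\mathrm{cost}(\alpha,t)/b_t\le\Delta a_\alpha$$
is a linear system in the variables $a_\alpha$ and $1/b_t$. We fix a rational solution, and call $a_\alpha$ the *length* of $\alpha$ and $b_t$ the *weight* of $t$.

Put $c(\alpha,t)=\mathrm{cost}(\alpha,t)/b_t$, so that $c(\alpha,t)\in[a_\alpha,\Delta a_\alpha]$. For a list $\pi$, let $c(\pi,t)$ be the payment of $t$ divided by $b_t$. We write $b(R)=\sum_{t\in R}b_t$, $[r]=\{1,\dots,r\}$ and $x_+=\max(x,0)$.

**The Search Problem.** A *$\Delta$-model* $M$ consists of:

- *sites* $1,\dots,r$ with sizes $k_1,\dots,k_r>0$, and
- a finite nonempty set of *targets*, where target $i$ has a weight $w_i>0$, a site $u_i\in[r]$, and a price $p_{ij}\in[k_j,\Delta k_j]$ for every site $j$.

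A *plan* is a Lipschitz map $z:[0,\infty)\to\mathbb R^r$ with $z(0)=0$ whose coordinates are nondecreasing and have unbounded sum. The cost of target $i$ under $z$ is
$$V_i(z)=\sum_{j=1}^r p_{ij}\int_0^\infty e^{-z_{u_i}(\tau)}\,dz_j(\tau).$$
One may picture target $i$ as buried at site $u_i$, at a depth that is exponentially distributed with mean 1. The plan digs site $j$ to depth $z_j(\tau)$ by time $\tau$, and the target pays for all digging until it is found. We compare this with a searcher who digs the sites in order and finds every target at depth exactly 1:
$$\mathrm{val}(M)=\inf_z\sum_iw_iV_i(z),\qquad \mathrm{base}(M)=\sum_iw_i\sum_{j\le u_i}p_{ij}.$$
Finally, define
$$\rho(\Delta)=\sup_M\frac{\mathrm{val}(M)}{\mathrm{base}(M)},$$
where $M$ ranges over all $\Delta$-models with any number of sites.

## 3 Results for the Search Problem

In this section we estimate $\rho$. Throughout, $\ell=\ln\Delta$.

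**Theorem 1.** *We have $\rho(1)=4$, and $4<\rho(\Delta)\le4+3\ell$ for every $\Delta>1$. For all sufficiently large $\Delta$,*
$$2\ell-\ln\ell-10\le\rho(\Delta)\le2\ell-\ln\ell+7.$$

The upper bounds come from plans that behave in the same way at every time scale.

**Lemma 2.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, and suppose that $\mu=\int_0^\infty\varphi(x)e^{-x}dx$ and $\nu=\int_0^\infty e^{x-\varphi(x)}dx$ are finite. If*
$$\mu+\Delta\mu\nu+(\Delta-1)\int_0^\infty(\varphi(x)-\lambda)_+\,e^{-x}dx\le\lambda,\tag{1}$$
*then $\rho(\Delta)\le\lambda$.*

*Proof.* Extend $\varphi$ by 0 to negative arguments. Given a model, let $I_1,\dots,I_r$ be consecutive intervals of lengths $k_1,\dots,k_r$, starting at 0. Define
$$z_j(\tau)=\frac1{k_j}\int_{I_j}\varphi(\ln(\tau/s))\,ds .$$
The integrand is nondecreasing in $\tau$, and its integral over all $s>0$ equals $\mu\tau$. Hence $\sum_jk_jz_j$ is $\mu$-Lipschitz. Since $\nu$ is finite, $\varphi$ is unbounded, so $z$ is a plan.

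Fix a target with site $u$ and prices $p_j$. Put $\gamma(s)=p_j/k_j\in[1,\Delta]$ for $s\in I_j$, and let $F=\sum_jp_jz_j$. The function $F$ is $\Delta\mu$-Lipschitz. By Jensen's inequality, the cost of the target is at most the average over $v\in I_u$ of
$$J(v)=\int_0^\infty e^{-\varphi(\ln(\tau/v))}\,dF(\tau).$$
Splitting this integral at $\tau=v$ gives $J(v)\le F(v)+\Delta\mu\nu v$. For every real $y$ we have $\gamma(s)y\le y+(\Delta-1)y_+$, and therefore
$$F(v)-\lambda\int_0^v\gamma(s)\,ds=\int_0^v\gamma(s)\big(\varphi(\ln(v/s))-\lambda\big)ds\le v\Big(\mu-\lambda+(\Delta-1)\int_0^\infty(\varphi(x)-\lambda)_+e^{-x}dx\Big).$$
Together with (1), this yields $J(v)\le\lambda\int_0^v\gamma(s)\,ds\le\lambda\sum_{j\le u}p_j$. Summing over the targets proves the lemma. □

*Proof of Theorem 1.* We prove two upper bounds and then two lower bounds.

*Upper bound for all $\Delta\ge1$.* Take $\varphi(x)=\ell+2x$ and $\lambda=3\ell+4$. Then $\mu=\ell+2$ and $\nu=1/\Delta$. The left side of (1) equals $2\ell+4+2e^{-2}(1-1/\Delta)$, which is at most $\lambda$ because $1-1/\Delta\le\ell$.

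*Upper bound for large $\Delta$.* Let $x_0=\ell-\ln\ell+3$, and take
$$\varphi(x)=\ell+4+x+\tfrac12|x-x_0|,\qquad\lambda=\varphi(x_0)=2\ell-\ln\ell+7 .$$
Then $\mu=(\frac32+o(1))\ell$ and $\nu\le4e^{-4}/\Delta$. The integral in (1) equals $\frac32e^{-x_0}=\frac32e^{-3}\ell/\Delta$. So the left side of (1) is at most $(1.7+o(1))\ell$, while $\lambda=(2-o(1))\ell$.

*Lower bound for large $\Delta$.* Let $D=\Delta/\ell$. Take three sites of sizes $1,D,D$ and the following three targets. Their weights are chosen so that their contributions to $\mathrm{base}(M)$ are as shown; thus $\mathrm{base}(M)=1$.

| Site | Prices | Contribution to $\mathrm{base}(M)$ |
|---|---|---|
| 3 | $(\Delta,D,D)$ | $1-2/\ell$ |
| 1 | $(1,\Delta D,D)$ | $1/\ell$ |
| 2 | $(1,D,\Delta D)$ | $1/\ell$ |

In a plan of finite cost, $z_3$ reaches $1/\ell$. Let $x$ and $y$ be the values of $z_1$ and $z_2$ when this first happens. The three targets then have costs at least $e^{-1/\ell}\Delta x$, $e^{-x}\Delta Dy$ and $e^{-y}\Delta D/\ell$. Their unweighted base costs are $\Delta(1+2/\ell)$, $1$ and $1+D\le2D$. Hence the total weighted cost is at least
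$$\Big(1-\frac5\ell\Big)x+\frac{\Delta^2y}{\ell^2}e^{-x}+\frac{\Delta}{2\ell^2}e^{-y}.$$
If $y<\ell/2$, the last term exceeds $2\ell$ for large $\Delta$. Otherwise we use $x+Ae^{-x}\ge1+\ln A$ with $A=\Delta^2/(2\ell)$, and obtain at least $(1-5/\ell)(2\ell-\ln\ell)\ge2\ell-\ln\ell-10$.

*Lower bound for all $\Delta\ge1$.* Take $r$ sites of size 1. At site $u$ place one target of weight $u^{-2}$, with price 1 at the sites $j\le u$ and price $\Delta$ at the sites $j>u$. Then $\mathrm{base}(M)=\ln r+\mathcal O(1)$. For a plan of finite cost let $N_{uj}=\int e^{-z_u}dz_j$. The cost of the plan is $X+(\Delta-1)Y$, where
$$X=\sum_{u,j}u^{-2}N_{uj},\qquad Y=\sum_{u<j}u^{-2}N_{uj}.$$

We first bound $X$. Fix $h\in[r]$. The inequality $e^y\ge1+y$ gives
$$u^{-2}e^{-z_u}\ge h^{-2}\big(1+2\ln(h/u)-z_u\big)\ \text{ for }u\le h,\qquad u^{-2}e^{-z_u}\ge u^{-2}-h^{-2}z_u\ \text{ for }u>h .$$
By Stirling's formula, $\sum_{u\le h}\ln(h/u)=h-\mathcal O(\log2h)$. So while $\zeta=\sum_jz_j$ lies in $[2h-2,2h]$,
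$$\sum_uu^{-2}e^{-z_u}\ge\frac2h-\frac1r-\mathcal O\Big(\frac{\log2h}{h^2}\Big).$$
Integrating with respect to $\zeta$ and summing over $h$ gives $X\ge4\ln r-\mathcal O(1)$.

To bound $Y$, let $u<j$, and let $x$ be the value of $z_u$ when $z_j$ first reaches 1. Then $N_{ju}\ge x/e$ and $N_{uj}\ge e^{-x}$, so $N_{uj}\ge\exp(-eN_{ju})$. Put $E=\sum_{u<j}j^{-2}=\ln r+\mathcal O(1)$. By Jensen's inequality,
$$Y\ge\sum_{u<j}j^{-2}\exp(-eN_{ju})\ge E\exp(-eX/E).$$
Now let $r\to\infty$, using plans of cost at most $(\rho(\Delta)+o(1))\ln r$. We obtain $\rho(\Delta)\ge4+(\Delta-1)\exp(-e\rho(\Delta))$. Since $\rho(\Delta)$ is finite, this completes the proof. □

## 4 Results for Fixed Spread

We now show that $\rho=\rho(\Delta)$ is the approximation threshold. By Theorem 1, $4\le\rho\le4\Delta$.

### 4.1 Reaching the Threshold

**Theorem 3.** *Given rationals $\Delta\ge1$ and $\varepsilon\in(0,1]$ and an instance $\mathcal I$ of spread at most $\Delta$, a valid schedule of cost at most $(\rho(\Delta)+\varepsilon)\,\mathrm{OPT}$ can be computed deterministically in time $|\mathcal I|^{\mathrm{poly}(\Delta/\varepsilon)}$.*

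The theorem also handles Scenario 3, although the spread there need not be bounded.

**Corollary 4.** *Fix a rational $\Delta\ge1$ and $\varepsilon>0$. Suppose that for each test $t$ there is $b_t>0$ such that every run on $t$ costs at most $\Delta b_t$ and every failing run on $t$ costs at least $b_t$. On such instances, CPS has a polynomial-time $(\rho(\Delta)+\varepsilon)$-approximation.*

*Proof.* Try all prefixes of at most $g$ algorithms, for a constant $g$. This finds any optimal schedule with at most $g$ algorithms. Otherwise, consider the first $g$ algorithms of an optimal schedule, and let $X$ be the total payment for them.

For each test $t$ that they leave unsolved, we may take $b_t$ to be the least cost of a failing run on $t$. These numbers sum to at most $\mathrm{OPT}/g$. Delete the solved tests, and raise every cost on $t$ that is below $b_t$ to $b_t$. The new instance has spread at most $\Delta$. A test pays for only one successful run, so the new optimum is at most $\mathrm{OPT}-X+\mathrm{OPT}/g$.

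Appending the schedule from Theorem 3, with accuracy $\varepsilon'$, gives total cost at most $(\rho+\varepsilon')(1+1/g)\mathrm{OPT}$. Choose $\varepsilon'$ small and $g$ large. □

In particular, the global timeout scenario of [5], in which every failing run costs exactly the time limit, admits the factor $4+\varepsilon$.

**Proof Strategy.** A fractional schedule can be viewed as a $\Delta$-model, and a good plan for this model tells us how to round it (Lemma 5). The difficulty is to find the fractional schedule. Its cost is bilinear, because the chosen algorithms determine both when a test is solved and how much it pays until then.

Bounded spread allows us to estimate the cost of a prefix of an optimal schedule, on almost all tests, from a constant number of its algorithms. Enumerating these algorithms makes the objective linear. We can afford this for only constantly many prefixes, so we work in one window of time scales at a time and charge a penalty for unsolved tests (Lemma 6). The penalty of each window pays for the additive error of the next.

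We use the following constants:
$$\eta=\frac1{\lceil57\Delta^2/\varepsilon\rceil},\qquad P=25\Delta^2,\qquad Q=P+\frac{\Delta P}\eta,\qquad L=\Big\lceil\frac{16\Delta Q}\eta\Big\rceil,\qquad K=2^L,$$
$$r=1+\frac L\eta,\qquad Z=\lceil\log_2(QK)\rceil,\qquad q=\Big\lceil\frac{\Delta^2}{\eta^2}\Big\rceil\cdot\big\lceil\log_2\big(2r(Q+\Delta)K\big)\big\rceil .$$
All of them except $K$ are bounded by polynomials in $\Delta/\varepsilon$, as is $1/\eta$.

Fix a set $R\subseteq T$ and a rational *horizon* $H>0$. The *penalized cost* of a list $\pi$ is
$$\Phi(\pi)=\sum_{t\in R}b_t\,c(\pi,t)+PH\cdot b(\{t\in R:\pi\text{ does not solve }t\}).$$

A *fractional schedule* consists of rationals $x_{\alpha,u}\in[0,1]$ for $\alpha\in\mathcal A$ and $u\in[r]$, and rationals $y_{t,u}\ge0$ for $t\in R$ and $0\le u\le r$, such that for every $t\in R$,
$$\sum_{u=0}^ry_{t,u}=1,\qquad y_{t,u}\le\sum_{\alpha:(\alpha,t)\in S}x_{\alpha,u}\quad(u\in[r]).$$
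Here $x$ describes $r$ blocks of algorithms. The value $y_{t,u}$ is the share of $t$ assigned to block $u$, and $y_{t,0}$ is the share left unsolved. Put
$$p_j(t)=\sum_\alpha x_{\alpha,j}\,c(\alpha,t),\qquad B=\sum_{t\in R}b_t\sum_{u=1}^ry_{t,u}\sum_{j\le u}p_j(t).$$

**Lemma 5.** *From a fractional schedule one can compute a list $\pi$ with*
$$\Phi(\pi)\le e^{3\eta}\rho B+QH\sum_{t\in R}b_ty_{t,0}+\frac HK\,b(R).$$
*The computation is deterministic, and its time is $2^{\mathrm{poly}(\Delta/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* If $y_{t,0}=1$ for all $t\in R$, the empty list suffices. Otherwise form a model as follows. Block $j$ is a site of size $k_j=\sum_\alpha a_\alpha x_{\alpha,j}$. Blocks of size 0 are omitted; no share of a test is assigned to them. Each pair $(t,u)$ with $u\ge1$ and $y_{t,u}>0$ is a target with weight $b_ty_{t,u}$, site $u$ and prices $p_j(t)$.

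This is a $\Delta$-model with base cost $B>0$. So there is a plan $z$ whose target costs $V_{t,u}$ satisfy
$$\sum_{t,u}b_ty_{t,u}V_{t,u}\le(1+\eta)\rho B.\tag{2}$$

*From the plan to a word.* Let $\tau^*$ be the first time at which $\sum_jk_jz_j=PH/\eta$. Follow the plan until $\tau^*$, and write the letter $j$ whenever $z_j$ first reaches one of the levels $\eta,2\eta,\dots,Z$. Break ties arbitrarily. This gives a word $j_1\cdots j_N$ with $N\le rZ/\eta$, written at times $\tau_1\le\dots\le\tau_N$. Put $\tau_{N+1}=\tau^*$.

Let $n_u(i)$ be the number of letters $u$ before position $i$. Every level strictly below $z_u(\tau_i)$ is reached before $\tau_i$. Hence $\eta n_u(i)\ge\min(z_u(\tau_i)-\eta,Z)$, and so
$$e^{-\eta n_u(i)}\le e^\eta e^{-z_u(\tau_i)}+e^{-Z}\qquad(1\le i\le N+1).\tag{3}$$

The $i$-th letter accounts for a rise of $z_{j_i}$ by $\eta$ that ends at time $\tau_i$, and different occurrences of a letter account for disjoint rises. Since $e^{-z_u}$ is nonincreasing, every target $(t,u)$ satisfies the first of the following inequalities, and every $t\in R$ satisfies the second:
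$$\sum_{i=1}^N\eta\,p_{j_i}(t)\,e^{-z_u(\tau_i)}\le V_{t,u},\qquad\sum_{i=1}^N\eta\,p_{j_i}(t)\le\frac{\Delta PH}\eta.\tag{4}$$
Moreover, $p_j(t)\ge k_j$ implies $V_{t,u}\ge e^{-z_u(\tau^*)}PH/\eta$, that is,
$$PH\,e^{-z_u(\tau^*)}\le\eta V_{t,u}.\tag{5}$$

*From the word to a list.* For each letter $j$ of the word in turn, go through $\mathcal A$ and append each $\alpha$ independently with probability $\eta x_{\alpha,j}$. The probability that $t$ is unsolved before position $i$ is at most
$$\exp\Big(-\sum_{u\ge1}y_{t,u}\,\eta n_u(i)\Big)\le y_{t,0}+\sum_{u\ge1}y_{t,u}e^{-\eta n_u(i)}\le y_{t,0}+e^{-Z}+e^\eta\sum_{u\ge1}y_{t,u}e^{-z_u(\tau_i)},$$
by convexity and (3). Conditioned on being unsolved, position $i\le N$ adds at most $\eta p_{j_i}(t)$ to $c(\pi,t)$ in expectation. At position $N+1$ the test incurs the penalty $PH$. By (4) and (5), the expected contribution of $t$ to $\Phi$ is at most
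$$b_t\Big((y_{t,0}+e^{-Z})\,QH+e^\eta(1+\eta)\sum_{u\ge1}y_{t,u}V_{t,u}\Big).$$
Since $e^{-Z}Q\le1/K$, summing over $t$ and using (2) gives the claimed bound in expectation.

*Computation.* The algorithm does not need to know the plan. It tries every word over $[r]$ of length at most $rZ/\eta$. For a given word, the expectation of $\Phi$ is a sum of polynomially many products of inclusion and exclusion probabilities, and it is affine in each probability. We can therefore fix the probabilities to 0 or 1, one at a time, without increasing it. We return the best list found. □

For the analysis, fix an optimal schedule $\sigma$ for the whole instance, and put $o_t=c(\sigma,t)$. The *end time* of an algorithm in $\sigma$ is the sum of its length and the lengths of its predecessors. Let $s_t$ be the end time of the first algorithm that solves $t$. Then $1\le s_t\le o_t$ and $\mathrm{OPT}=\sum_tb_to_t$. Write $W(H)=b(\{t\in T:s_t>H\})$.

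**Lemma 6.** *Given $R$ and a horizon $H$ of bit length polynomial in $|\mathcal I|$ and $\Delta/\varepsilon$, one can compute in time $|\mathcal I|^{\mathrm{poly}(\Delta/\varepsilon)}$ a list $\pi$ with*
$$\Phi(\pi)\le e^{7\Delta\eta}\rho\sum_{t:\,H/K<s_t\le H}b_to_t+P\,\frac HK\,b(R)+8\Delta Q\,H\,W(H).$$

*Proof.* For $u\in[r]$ let $h_u=\min\{H,(1+\eta)^{u-1}H/K\}$. Then $h_1=H/K$, and $h_r=H$ because $(1+\eta)^{1/\eta}\ge2$.

A *sample* is an array of entries $\beta_{u,i}\in\mathcal A\cup\{\bot\}$, for $u\in[r]$ and $i\in[q]$. It defines the estimates
$$G_u(t)=h_u\Big(\eta+\frac1q\sum_{i=1}^q\frac{c(\beta_{u,i},t)}{a_{\beta_{u,i}}}\Big),$$
where an entry $\bot$ contributes 0. For each of the $(m+1)^{rq}$ samples, solve the following linear program over fractional schedules $(x,y)$ and variables $\xi_t\ge0$:
$$\text{minimize }\ \sum_{t\in R}b_t\Big(\sum_{u=1}^ry_{t,u}G_u(t)+\xi_t+QHy_{t,0}\Big)$$
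$$\text{subject to }\ \sum_{j\le u}p_j(t)\le G_u(t)+\xi_t\qquad(t\in R,\ u\in[r]).$$
Round each optimum by Lemma 5, and return the list with the smallest $\Phi$.

For every feasible solution, the objective is at least $B+QH\sum_tb_ty_{t,0}$. So if one of the programs has optimum $\Lambda$, then
$$\Phi(\pi)\le e^{3\eta}\rho\Lambda+\frac HK\,b(R).\tag{6}$$
It remains to exhibit a sample for which $\Lambda$ is small.

Let $\sigma_u$ be the set of algorithms in $\sigma$ with end time at most $h_u$, and let $\sigma_0=\emptyset$. Put $D_u(t)=\sum_{\alpha\in\sigma_u}c(\alpha,t)\le\Delta H$. Draw the entries of the sample independently: $\beta_{u,i}$ equals $\alpha\in\sigma_u$ with probability $a_\alpha/h_u$, and equals $\bot$ with the remaining probability. Each term of the sum defining $G_u(t)$ then lies in $[0,\Delta]$ and has mean $D_u(t)/h_u$.

Call $t$ *accurate* if $D_u(t)\le G_u(t)\le D_u(t)+2\eta h_u$ for all $u$. By Hoeffding's inequality, a given test is inaccurate with probability at most
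$$2r\exp(-2q\eta^2/\Delta^2)\le\frac1{(Q+\Delta)K}.$$
Fix a sample for which the inaccurate tests of $R$ have total weight at most $b(R)/((Q+\Delta)K)$.

Set $x_{\alpha,u}=1$ if $\alpha\in\sigma_u\setminus\sigma_{u-1}$, and $x_{\alpha,u}=0$ otherwise. Then $\sum_{j\le u}p_j(t)=D_u(t)$. Complete this to a feasible solution as follows, with unmentioned variables equal to 0.

- If $t$ is inaccurate, set $y_{t,0}=1$ and $\xi_t=\Delta H$. Together, these tests contribute at most $b(R)H/K$.
- If $t$ is accurate and $s_t>H$, set $y_{t,0}=1$. The test contributes $b_tQH$.
- If $t$ is accurate and $s_t\le H/K$, set $y_{t,1}=1$. The test contributes $b_tG_1(t)\le2\Delta b_tH/K$.
- If $t$ is accurate and $h_{u-1}<s_t\le h_u$ for some $u\ge2$, set $y_{t,u}=1$. Here $h_u\le(1+\eta)s_t$, so
$$G_u(t)\le o_t+\Delta(h_u-s_t)+2\eta h_u\le(1+4\Delta\eta)\,o_t .$$

In the last two cases, the first algorithm of $\sigma$ that solves $t$ lies in the chosen block, as feasibility requires. Consequently,
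$$\Lambda\le(1+4\Delta\eta)\sum_{t:\,H/K<s_t\le H}b_to_t+3\Delta\frac HK\,b(R)+QH\,W(H).$$
Substitute this into (6). The lemma follows from $e^{3\eta}(1+4\Delta\eta)\le e^{7\Delta\eta}$, $e^{3\eta}\rho\le8\Delta$ and $24\Delta^2+1\le P$. □

*Proof of Theorem 3.* For each shift $\theta\in\{0,\dots,L-1\}$ we build one schedule, and we return the cheapest.

Let $H_i=2^\theta K^{i-1}$ for $i\ge0$, and let $I\ge1$ be least with $H_I\ge\sum_\alpha a_\alpha$. Start with $R_1=T$. For $i=1,\dots,I$, apply Lemma 6 to $R_i$ and $H_i$ to obtain a list $\pi_i$, and let $R_{i+1}$ be the tests of $R_i$ that $\pi_i$ does not solve. Concatenate $\pi_1,\dots,\pi_I$, append all of $\mathcal A$, and delete repetitions. The result is valid. Since $I$ is polynomial in $|\mathcal I|$, the running time is as claimed.

Let $X_i=\sum_{t\in R_i}b_tc(\pi_i,t)$. Lemma 6 states that
$$X_i+PH_i\,b(R_{i+1})\le e^{7\Delta\eta}\rho\sum_{t:\,H_{i-1}<s_t\le H_i}b_to_t+PH_{i-1}\,b(R_i)+8\Delta Q\,H_iW(H_i).$$
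When we sum over $i$, the penalty terms telescope. The last one, $PH_Ib(R_{I+1})$, covers the cost of the appended copy of $\mathcal A$, which is at most $\Delta H_Ib(R_{I+1})$. The first one is $PH_0b(T)\le8\Delta QH_0W(H_0)$, because $H_0<1$. Hence the schedule costs at most
$$e^{7\Delta\eta}\rho\,\mathrm{OPT}+8\Delta Q\sum_{i=0}^IH_iW(H_i).$$
Each power of two occurs as some $H_i$ for at most one shift. Therefore
$$\sum_\theta\sum_iH_iW(H_i)\le\sum_tb_t\sum_{j\in\mathbb Z:\,2^j<s_t}2^j\le2\sum_tb_ts_t\le2\,\mathrm{OPT}.$$
For the best shift, the approximation factor is thus at most
$$e^{7\Delta\eta}\rho+\frac{16\Delta Q}L\le(1+14\Delta\eta)\rho+\eta\le\rho+57\Delta^2\eta\le\rho+\varepsilon.\qquad\square$$

### 4.2 Hardness below the Threshold

We use the following result of Feige, Lovász and Tetali [7], which builds on Feige's reduction [6].

**Proposition 7** ([7]). *For all constants $c_0,\delta_0>0$, it is NP-hard to distinguish the following two cases, given a family $\mathcal F$ of sets with union $U$ and a positive integer $\kappa$.*

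- *Yes: some $\kappa$ sets of $\mathcal F$ cover $U$.*
- *No: for every integer $1\le x\le c_0\kappa$, any $x$ sets cover at most a fraction $1-(1-1/\kappa)^x+\delta_0$ of $U$.*

We may assume that $\kappa$ exceeds any fixed constant, since the other inputs can be decided by enumeration. Given $\delta>0$, take $\delta_0=\delta/2$ and choose $c_0$ with $e^{-c_0}\le\delta$. For large $\kappa$, the No case then implies:
$$\text{for every }x\ge0,\text{ any }x\text{ sets leave at least a fraction }e^{-x/\kappa}-\delta\text{ of }U\text{ uncovered.}\tag{7}$$

**Theorem 8.** *For all fixed $\Delta\ge1$ and $\varepsilon\in(0,1]$, it is NP-hard to approximate CPS within $\rho(\Delta)-\varepsilon$. This holds even if all costs are positive and the largest is at most $\Delta$ times the smallest.*

*Proof.* Choose a $\Delta$-model $M$ with $\mathrm{val}(M)>(\rho-\varepsilon/2)\,\mathrm{base}(M)$. Small relative changes of the weights and prices cause small relative changes of both quantities, so we may assume that all data are rational. After scaling, all sizes $k_j$ and all ratios $w_i/k_{u_i}$ are positive integers. Put $w=\sum_iw_i$ and $k=\sum_jk_j$. Choose a large integer $\Theta$, and then a small $\delta>0$, such that
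$$\delta w\Delta\Theta+\Delta k\Big(\frac{\mathrm{val}(M)}\Theta+\delta w\Big)\le\frac\varepsilon2\,\mathrm{base}(M).\tag{8}$$

Given $(U,\mathcal F,\kappa)$, we represent site $j$ by $k_j$ copies of the set system.

- There is an algorithm $(j,g,F)$ for each site $j$, each $g\in[k_j]$ and each $F\in\mathcal F$.
- For each target $i$, each $g\in[k_{u_i}]$ and each $v\in U$, there are $w_i/k_{u_i}$ identical tests. They are solved exactly by the algorithms $(u_i,g,F)$ with $v\in F$.
- Algorithm $(j,g,F)$ costs $p_{ij}/k_j\in[1,\Delta]$ on every test of target $i$.

Multiplying by a common denominator makes the costs integral; we analyze the unscaled costs. The construction takes polynomial time, since $M$ is fixed. Target $i$ has $w_i|U|$ tests. The *normalized cost* of a schedule is its cost divided by $\kappa|U|$.

In the Yes case, go through the sites in order and run a cover of size $\kappa$ in every copy. A test of target $i$ pays at most $\kappa\sum_{j\le u_i}p_{ij}$. So the normalized cost is at most $\mathrm{base}(M)$.

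In the No case, let a valid schedule have normalized cost $X$. We show that $X\ge\mathrm{val}(M)-\frac\varepsilon2\mathrm{base}(M)$, and may assume for this that $X\le\mathrm{val}(M)$.

Build a plan by following the first $\Theta\kappa$ steps of the schedule, or all steps if there are fewer. For each algorithm of site $j$, raise $z_j$ linearly by $1/(\kappa k_j)$. Apply (7) to each copy and average over the copies of a site. By convexity, before and after every step, the unsolved fraction of the tests of target $i$ is at least $e^{-z_{u_i}}-\delta$. Hence the cost of a step in the plan exceeds its normalized cost in the schedule by at most $\delta w\Delta/\kappa$. This part of the plan therefore costs at most $X+\delta w\Delta\Theta$.

Every test that is still unsolved has paid at least $\Theta\kappa$, so there are at most $X|U|/\Theta$ such tests. At this point, then,
$$\sum_iw_ie^{-z_{u_i}}\le\mathrm{val}(M)/\Theta+\delta w .$$
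Complete the plan by raising all coordinates at unit speed forever. This costs target $i$ a further $e^{-z_{u_i}}\sum_jp_{ij}\le\Delta k\,e^{-z_{u_i}}$. By (8), the whole plan costs at most $X+\frac\varepsilon2\mathrm{base}(M)$, and by definition it costs at least $\mathrm{val}(M)$.

Thus $X>(\rho-\varepsilon)\,\mathrm{base}(M)$ in the No case, and a $(\rho-\varepsilon)$-approximation distinguishes the two cases. □

## 5 Results for the Spread as a Parameter

Theorem 3 gives an XP algorithm, and its exponent comes from enumerating samples of an optimal schedule. In this section we show that a logarithmic factor is out of reach in FPT time. The notation is independent of the previous section.

**Theorem 9.** *Let $g:\mathbb N\to\mathbb N$ be computable with $g(\Delta)=o(\Delta^{1/4})$. Unless FPT = W[1], CPS has no $g(\Delta)$-approximation running in time $f(\Delta)|\mathcal I|^{\mathcal O(1)}$ for a computable $f$. This holds even if every cost is 1 or $\Delta$.*

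*Proof.* We reduce from MULTICOLORED CLIQUE on a graph with $N$ vertices and classes $V_1,\dots,V_k$, where $k\ge2$. Find a power of two $q$ with $g(2kq^4)<q/(32k^2)$. Such a $q$ exists and is computable from $k$. Put
$$\Delta=2kq^4,\qquad\Gamma=4kq^2 .$$

*Labels.* Choose a prime $p$ between $\max(\Gamma,\lceil N^{1/k}\rceil)$ and twice this number. Identify the vertices with distinct polynomials of degree less than $k$ over $\mathbb F_p$, and identify $[\Gamma]$ with a subset of $\mathbb F_p$.

A *label* is a tuple $(a,b,y,y')$ with $1\le a<b\le k$ and $y,y'\in\mathbb F_p$. For an edge $uv$ with $u\in V_a$, $v\in V_b$ and $a<b$, its *label at* $h\in[\Gamma]$ is $(a,b,u(h),v(h))$. Edges inside a class are discarded. The *labels of a vector* $x\in\mathbb F_p^k$ are the tuples $(a,b,x_a,x_b)$ with $a<b$.

We need a family $\mathcal Y$ of sets of labels such that a uniformly random member contains each label with probability $1/(2q)$, pairwise independently. Embed the labels in a smallest field $\mathbb K$ of characteristic 2 that is large enough and has at least $2q$ elements. Fix $E\subseteq\mathbb K$ of size $|\mathbb K|/(2q)$. For each $(\beta,\gamma)\in\mathbb K^2$, let $\mathcal Y$ have as a member the set of labels $\lambda$ with $\beta\lambda+\gamma\in E$. Members are counted with multiplicity.

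*The instance.* The tests are the triples $(i,h,Y)\in[\Gamma]\times[\Gamma]\times\mathcal Y$. There are two kinds of algorithms.

- For each $i\in[\Gamma]$ and each edge $e$, the *edge algorithm* $(i,e)$ solves the tests $(i,h,Y)$ for which $Y$ contains the label of $e$ at $h$. It costs 1 on every test.
- For each $h\in[\Gamma]$ and $x\in\mathbb F_p^k$, the *closing algorithm* $(h,x)$ solves all tests with second coordinate $h$. It costs $\Delta$ on those of them whose set $Y$ contains a label of $x$, and it costs 1 on every other test of the instance.

Since $p^k\le(2\Gamma)^k+4^kN$, the instance can be built in FPT time with parameter $k$.

*Completeness.* Suppose that $v_1,\dots,v_k$ form a multicolored clique. First run $(i,e)$ for every $i$ and every edge $e$ of the clique. Then, for every $h$, run the closing algorithm $(h,(v_1(h),\dots,v_k(h)))$. Any test on which one of these closing algorithms costs $\Delta$ has already been solved by an edge algorithm. So each test pays at most $\Gamma(\binom k2+1)\le\Gamma k^2$.

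*Soundness.* Suppose that there is no such clique, and take any valid schedule. Let its *prefix* be its first $q\Gamma/4$ entries, or the whole schedule if it is shorter. Let $E_i$ be the set of edges $e$ for which $(i,e)$ occurs in the prefix.

At least three quarters of the indices $i$ satisfy $|E_i|\le q$. For such an $i$, there are fewer than $2q^2$ pairs of distinct endpoints of edges in $E_i$, and each pair agrees at fewer than $k$ points. Hence, for at least half of the points $h\in[\Gamma]$, distinct endpoints take distinct values at $h$. Call these pairs $(i,h)$ *good*. At least a fraction $3/8$ of all pairs are good.

Fix a good pair $(i,h)$, and let $X$ be the set of labels at $h$ of the edges in $E_i$. Then $|X|\le q$. We claim that the tests $(i,h,Y)$ pay at least $q\Gamma/8$ on average over $Y$.

First suppose that the prefix has no closing algorithm for $h$. At least half of the sets $Y$ avoid $X$, and the corresponding tests survive the prefix. As the schedule is valid, the prefix then has its full length, and each of these tests pays at least $q\Gamma/4$.

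Otherwise, let $(h,x)$ be the first closing algorithm for $h$. Suppose that all labels of $x$ were in $X$, and choose an edge of $E_i$ for each of them. The endpoints of these edges in $V_a$ all take the value $x_a$ at $h$, so they coincide. The edges would then form a multicolored clique. Thus some label $\lambda$ of $x$ lies outside $X$. By pairwise independence,
$$\Pr[\lambda\in Y\text{ and }Y\cap X=\emptyset]\ge\frac1{2q}-\frac q{4q^2}=\frac1{4q}.$$
The corresponding tests are unsolved when $(h,x)$ is run, and each pays $\Delta$ for it. Since $\Delta/(4q)=q\Gamma/8$, the claim follows.

The average payment over all tests is therefore at least $\frac38\cdot\frac{q\Gamma}8>\frac{q\Gamma}{32}$. If a clique exists, on the other hand, a $g(\Delta)$-approximation returns a schedule with average payment at most $g(\Delta)\Gamma k^2<q\Gamma/32$. So the approximation decides MULTICOLORED CLIQUE, and $\Delta$ depends only on $k$. □

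## 6 Conclusion

For every fixed rational bound $\Delta$ on the spread, and with no restriction on the success relation, the approximation threshold of CASCADING PORTFOLIO SCHEDULING is $\rho(\Delta)$, assuming P ≠ NP. This number equals 4 for product costs and grows as $2\ln\Delta-\ln\ln\Delta+\mathcal O(1)$. Unless FPT = W[1], fixed-parameter algorithms must lose a factor polynomial in $\Delta$.

Three questions remain open. We do not know the exact numerical value of $\rho(\Delta)$ for any $\Delta>1$. For FPT time, there is a gap between the lower bound of order $\Delta^{1/4}$ and the upper bound $4\Delta$. Finally, it would be interesting to determine the threshold when several algorithms may run in parallel, a setting proposed in [5].
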